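# Support Recovery by Weighted ℓ₁ Likelihood with Nonnegative Partial Correlations: Polynomial Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying, Cardoso, Cai and Palomar (2021) proved that the weighted ℓ₁-regularized Gaussian likelihood under total positivity (MTP₂) recovers the support of the precision matrix without an incoherence condition. Their sample size is logarithmic in the dimension $p$ when two operator norms, $K_\Sigma$ and $K_H$, are treated as constants. We examine how far this can be improved.

We construct MTP₂ models with bounded degree, bounded condition number and edges of constant strength on which the estimator fails with $p^{0.139}$ samples, even when the true non-edges are supplied. This holds for all weights that do not penalize a weak true edge less than one at least twice as strong, including zero weights. Conversely, with suitable weights, $O(p^{0.293}\log p)$ samples suffice on every model with these three properties.

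Both bounds rest on a decay inequality for Kronecker products of M-matrices, which holds with exponent $1/\sqrt2$ and fails with exponent $0.721$. The same analysis shows that, when the precision and covariance matrices have bounded absolute row sums, the worst-case $K_H$ lies between the orders $d^{0.279}$ and $d^{0.293}$, where $d$ is the degree.

**Keywords:** M-matrix, MTP₂ distributions, Support recovery, Sample complexity, Oracle estimator.

## 1 Introduction

We study how many samples a regularized likelihood needs to find the graph of a Gaussian distribution with nonnegative partial correlations. Such a distribution is called MTP₂, and its precision matrix $\Theta$ is an M-matrix. Ying et al. (2021) gave a fast algorithm for the weighted ℓ₁-regularized likelihood in this model. Their Theorem 4.6 shows that the minimizer has the correct support, under conditions that include
$$n\gtrsim K_H^4K_\Sigma^6\,d^2\log p .$$
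Here $K_\Sigma$ is the $\ell_\infty$-operator norm of the covariance matrix, and $K_H$ is that of the inverse of the Hessian restricted to the support.

One might hope that these two constants are artifacts of the proof. Adaptive weights can remove the shrinkage on true edges, and total positivity rules out cancellation between paths. Moreover, other estimators need only $O(\log p)$ samples when the degree, the eigenvalues and the edge strengths are controlled. We show that this hope fails, although total positivity limits the loss. We make three contributions.

- We construct well-conditioned MTP₂ models of bounded degree and constant edge strength on which the estimator fails with $p^{0.139}$ samples. The result covers every nonincreasing weight function applied to any sufficiently accurate initial estimator, as well as the oracle estimator that knows the graph. The cause is a bias of order $1/n$ that is amplified along a tree.
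- We prove that $O(p^{1-1/\sqrt2}\log p)$ samples suffice on all such models, with suitable weights and no assumption on $K_\Sigma$ or $K_H$. More precisely, the sample size is at most linear in a local maximum $\bar K_H$ of $K_H$, up to a logarithm, and no smaller power of $\bar K_H$ is possible.
- We prove a dimension-free decay inequality for inverses of principal submatrices of $\Theta\otimes\Theta$, and locate its best exponent between $0.707$ and $0.721$. When $\|\Theta\|_\infty$ and $K_\Sigma$ are bounded, the same argument determines the growth exponent of $K_H$ in $d$ to within $0.014$.

Section 2 states the problem and reviews earlier work. Section 3 describes the construction, Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs.

**Notation:** $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral norm, the Frobenius norm and the largest absolute row sum. $\|\cdot\|_{\max}$ and $\|\cdot\|_{\min}$ are the largest and smallest absolute entries. Sets used as subscripts select entries. $\mathcal M^p$ is the set of symmetric positive definite $p\times p$ matrices with nonpositive off-diagonal entries; their inverses are entrywise nonnegative. Throughout, $\gamma=1/\sqrt2$.

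## 2 Problem Formulation and Related Work

### 2.1 Problem Formulation

Let $S$ be the sample covariance of $n$ independent draws from $\mathcal N(0,\Sigma)$, where $\Theta=\Sigma^{-1}\in\mathcal M^p$. Given symmetric weights $\lambda_{ij}\ge0$ with $\lambda_{ii}=0$ and a disconnectivity set $\mathcal E$, the estimator is
$$X^\star=\arg\min_{X\in\mathcal M^p,\ X_{\mathcal E}=0}\ -\log\det X+\operatorname{tr}(XS)+\sum_{i\ne j}\lambda_{ij}|X_{ij}|. \tag{1}$$
By strict convexity and the KKT conditions, a feasible $X$ is the minimizer exactly when
$$[X^{-1}]_{ij}\ge S_{ij}-\lambda_{ij}\ \text{ outside }\mathcal E,\quad\text{with equality on }\operatorname{supp}(X). \tag{2}$$

Let $\mathcal S=\operatorname{supp}(\Theta)$, let $\mathcal S_{\rm off}$ be its off-diagonal part, and let $\mathcal S'=\mathcal S^c\setminus\mathcal E$. Let $d$ bound the number of nonzero entries in a row of $\Theta$. With $H=\Sigma\otimes\Sigma$, put
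$$K_\Sigma=\|\Sigma\|_\infty,\qquad K_H=\|(H_{\mathcal{SS}})^{-1}\|_\infty,\qquad K_I=\|H_{\mathcal S^c\mathcal S}(H_{\mathcal{SS}})^{-1}\|_\infty .$$
The incoherence constant $K_I$ governs the ratio of weights required in Condition (29) of Ying et al. (2021).

The class $\mathcal C(d,\kappa,\theta)$ consists of the $\Theta\in\mathcal M^p$ that have at most $d$ nonzero entries per row, eigenvalues in $[1/\kappa,\kappa]$, and $\|\Theta_{\mathcal S}\|_{\min}\ge\theta$. For such $\Theta$, let $\mathcal B$ be the set of symmetric $X$ supported on $\mathcal S$ with
$$\|X-\Theta\|_{\max}\le\delta_0:=\min\{\theta/2,\ 1/(2d\kappa)\}.$$
Every $X\in\mathcal B$ lies in $\mathcal M^p$, has support $\mathcal S$, and has eigenvalues in $[1/(2\kappa),2\kappa]$. We write $\bar K_H$ for the maximum of $K_H$ over $\mathcal B$.

We call the weights *ordered* if $\lambda_{ij}\ge\lambda_{kl}$ whenever $(i,j),(k,l)\in\mathcal S_{\rm off}$ and $|\Theta_{ij}|\le|\Theta_{kl}|/2$. Nothing is required off the support. Uniform weights are ordered, as are weights that vanish on $\mathcal S$. The adaptive weights $\lambda_{ij}=\psi(|[X_o]_{ij}|)$ of Ying et al. (2021) are ordered for every nonincreasing $\psi\ge0$, provided that $\|X_o-\Theta\|_{\max}\le\theta/2$.

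Finally, for $X\succ0$, let $Z$ be a centered Gaussian array indexed by ordered pairs, with covariance $X^{-1}\otimes X^{-1}$. For a set $\mathcal F$ of pairs, $G_{\mathcal F}$ denotes the conditional covariance of $Z$ given $Z_{\mathcal F}$. It equals the inverse of $[X\otimes X]_{\mathcal F^c\mathcal F^c}$, padded with zeros.

### 2.2 Related Work

The constants $K_\Sigma$ and $K_H$ come from the analysis of the graphical lasso by Ravikumar et al. (2011). They persist in the incoherence-free results of Fan et al. (2014), Loh and Wainwright (2017) and Ying et al. (2021). Analyses in the Frobenius norm avoid $K_H$ but need at least as many samples as there are edges (Rothman et al., 2008; Sun et al., 2018). This includes the multi-stage MTP₂ estimator of Ying et al. (2023). For connected graphs in $\mathcal C(d,\kappa,\theta)$, their requirement is $n\gtrsim p\log p$.

Known failures of the graphical lasso, such as those of Heinävaara et al. (2016), concern the bias caused by the penalty. Our example needs no penalty, and is closer in spirit to that of Neyman and Scott (1948). The obstruction is not information-theoretic: CLIME (Cai et al., 2011) has entrywise error $O(\sqrt{\log p/n})$ on $\mathcal C(d,\kappa,\theta)$, and Kelner et al. (2020) learn MTP₂ graphs without condition number bounds.

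Our proofs borrow several ideas.

- Conjugation by exponential weights is due to Combes and Thomas (1973). Building a weight from two positive supersolutions follows Devyver et al. (2014).
- Decay of inverses in the graph distance is due to Demko et al. (1984), with refinements for Kronecker sums by Canuto et al. (2014). Those rates depend on the spectrum, whereas ours does not.
- Our slowly decaying solution is a discrete exponential analogue of the eigensplines of Schoenberg (1973). We combine it with reflection positivity (Fröhlich et al., 1978).
- Writing the likelihood equations in terms of fill-in entries follows Dahl et al. (2008).

## 3 Proposed Construction

We first find a chain along which the likelihood transmits errors more strongly than the covariance suggests. We then place copies of it on a tree that branches fast enough to amplify errors, yet slowly enough to keep the covariance bounded.

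### 3.1 Slowing the Decay on a Chain

For $0<r<1$, let $T$ be the tridiagonal matrix on $\mathbb Z$ with diagonal entries $1+r^2$ and adjacent entries $-r$. Let $T_U$ be its restriction to an interval $U$. Comparing Neumann series gives
$$0<[T_U^{-1}]_{ij}\le[T^{-1}]_{ij}=\frac{r^{|i-j|}}{1-r^2},\qquad [T_U^{-1}]_{ii}\ge\frac12 . \tag{3}$$
For $X=T_U$, the covariance of $Z_{00}$ and $Z_{NN}$ is therefore $O(r^{2N})$. Conditioning can make it exponentially larger.

**Lemma 3.1.** *There are $r\in(0,1)$, $\mu\in(0,0.721)$ and an integer $c_0\geq2$ such that the following holds for infinitely many $N$. For $U=\{-c_0N,\dots,c_0N\}$ and $X=T_U$, some $\mathcal F\subset U^2$ satisfies*
$$|G_{\mathcal F}((0,0),(N,N))|\ge r^{2\mu N}.$$

The proof is in Appendix A.5. Necessarily $(N,N)\notin\mathcal F$, and $\mathcal F\neq\emptyset$ when $N$ is large.

### 3.2 Amplifying along a Tree

Fix a large $N$ from Lemma 3.1, and let $\Gamma$ be the correlation matrix of $T_U^{-1}$. Set
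$$b=\lfloor r^{-4N}\rfloor,\qquad \rho^2=\frac{(1-r^2)^2}{100\sqrt b}.$$
Extend $\Gamma$ to a correlation matrix $\Gamma^+$ on $U\cup\{*\}$ by adding the variable $x_*=\rho x_0+\sqrt{1-\rho^2}\,\xi$, where $\xi$ is an independent standard Gaussian. The inverse of $\Gamma^+$ is an M-matrix.

Take a complete $b$-ary tree of height $k$. Write $h(v)$ for the height of node $v$, so that leaves have height zero. The root carries one standard Gaussian variable, its *output*. Every other node $v$ carries variables $\{i_v:i\in U\}$, and its output is $N_v$. Generate them from the parent's output, which plays the role of $*$, using the conditional law given by $\Gamma^+$.

Take two independent copies of this system, and mark the second with primes. The two outputs at $v$ form the *port* $P_v$. Give each leaf $M$ further independent standard Gaussian variables, called *pendants*. Let $\Theta_0=\Sigma_0^{-1}$ be the precision matrix of all these variables, and define
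$$\Theta=\Theta_0-\eta A_1-\nu A_2,\qquad \nu=M^{-3/4}. \tag{4}$$
The adjacency matrix $A_1$ joins the two root variables. It also joins $i_v$ to $j_v'$ for each $(i,j)\in\mathcal F$ and each non-root $v$. The adjacency matrix $A_2$ joins each pendant to both variables in the port of its leaf. Non-root ports remain non-edges.

The parameters are chosen in the following order: $N$ large, $\eta$ small, $M\ge\eta^{-8}$ large, and finally $k\to\infty$.

## 4 Theoretical Results

### 4.1 Bounds on the Inverse Hessian

Conditioning an MTP₂ Gaussian vector can only decrease its covariances. This is false for $Z$, because $X\otimes X$ is generally not an M-matrix. The next theorem gives a substitute.

**Theorem 4.1.** *Let $X\in\mathcal M^p$, let $\Sigma=X^{-1}$, and let $R$ be the correlation matrix of $\Sigma$. For every set $\mathcal F$ of pairs and all $i,j,k,l$,*
$$|G_{\mathcal F}((i,j),(k,l))|\le2\,(R_{ik}R_{jl})^{1/\sqrt2}\,(\Sigma_{ii}\Sigma_{jj}\Sigma_{kk}\Sigma_{ll})^{1/2}.$$
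*With the exponent $0.721$, the inequality is false for every constant in place of $2$.*

Theorem 4.1 is proved in Appendix A.1. Without the sign constraint, no positive exponent works. For example, take unit variances, $R_{12}=R_{23}=1/2$ and $R_{13}=0$. Then $\operatorname{Cov}(Z_{11},Z_{33}\mid Z_{22})=-1/16$.

**Theorem 4.2.**

*(a) If $\Theta\in\mathcal M^p$ and $\|\Theta\|_\infty,K_\Sigma\le\kappa$, then $K_H,K_I\le C(\kappa)\,d^{\,1-1/\sqrt2}$.*

*(b) For some $\kappa$, there is a sequence of such matrices with $d\to\infty$ and $K_H,K_I\ge d^{\,0.279}$.*

*(c) If $\Theta\in\mathcal C(d,\kappa,\theta)$, then $\bar K_H\le C(d,\kappa)\,p^{1-1/\sqrt2}$.*

The proof is in Appendix A.2. By (a), once $d$, $\|\Theta\|_\infty$ and $K_\Sigma$ are bounded, a separate assumption on $K_H$ is redundant. By (b), $K_H$ cannot be regarded as constant when $d$ grows. The bound in (c) improves on $K_H\le\kappa^2\sqrt{dp}$, which follows from the eigenvalues alone.

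### 4.2 Sample Size for Support Recovery

**Theorem 4.3.** *Let $\Theta\in\mathcal C(d,\kappa,\theta)$. There is $C=C(d,\kappa,\theta)$ such that, with probability at least $1-4/p^2$, the following holds for all $\mathcal E\subseteq\mathcal S^c$ and all weights. If*
$$\delta_n:=\sqrt{\frac{\log p}n}+\bar K_H\Big(\frac{\log p}n+\|\lambda_{\mathcal S}\|_{\max}\Big)\le\frac1C\qquad\text{and}\qquad\lambda_{ij}\ge C\delta_n\ \text{ on }\mathcal S',$$
*then $\operatorname{supp}(X^\star)=\mathcal S$ and $\|X^\star-\Theta\|_{\max}\le C\delta_n$.*

**Corollary 4.4.** *Let $\Theta\in\mathcal C(d,\kappa,\theta)$, $\mathcal E\subseteq\mathcal S^c$ and $n\ge C'(d,\kappa,\theta)\,p^{1-1/\sqrt2}\log p$. For $i\ne j$, set $\lambda_{ij}=1$ if $|[X_o]_{ij}|\le\theta/2$, and $\lambda_{ij}=0$ otherwise. Outside an event of probability $4/p^2$, the support is recovered whenever $\|X_o-\Theta\|_{\max}<\theta/2$.*

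Both statements are proved in Appendix A.3. CLIME supplies a suitable $X_o$. Our main result shows that a power of $p$ is unavoidable.

**Theorem 4.5.** *For every $\epsilon\in(0,0.1)$ there are $d,\kappa,\theta$ and a sequence of models $\Theta\in\mathcal C(d,\kappa,\theta)$ with $p\to\infty$ that have the following property. For each $n\ge p^\epsilon$, with probability at least $1-1/p$, simultaneously for all $\mathcal E$ and all ordered weights,*
$$\operatorname{supp}(X^\star)=\mathcal S\quad\Longrightarrow\quad\max\{p^{0.139},\ \bar K_H^{\,1-\epsilon}\}\,\Big(\frac1n+\|\lambda_{\mathcal S_{\rm off}}\|_{\min}\Big)<1 .$$

Theorem 4.5 is proved in Appendix A.4. To see what it says about the oracle estimator, take $\mathcal E=\mathcal S^c$ and $\lambda=0$. For $p^\epsilon\le n\le p^{0.139}$, this estimator deletes a true edge with high probability, so its entrywise error is at least $\theta$.

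Theorems 4.3 and 4.5 nearly match in terms of $\bar K_H$. On these models, with large enough weights off the support, the required sample size is as follows.

| Weights on true edges | Necessary | Sufficient |
|---|---|---|
| Zero | $\bar K_H^{1-\epsilon}$ | $O(\bar K_H\log p)$ |
| All equal to $\sqrt{\log p/n}$ | $\bar K_H^{2-2\epsilon}\log p$ | $O(\bar K_H^2\log p)$ |

The second row uses the scale of weights in Ying et al. (2021). In that case more than $p^{0.278}$ samples are necessary.

## 5 Conclusions

For ordered weights, the logarithmic guarantee of Ying et al. (2021) cannot be extended to all well-conditioned MTP₂ models of bounded degree and constant edge strength. On these models, the worst-case exponent of $p$ in the sample size lies between $0.139$ and $1-1/\sqrt2$. We have not closed this gap, nor the smaller one in Theorem 4.1. The constants in our construction are very large, so it limits what can be proved and does not predict behavior at moderate $p$.

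## A Proofs

### A.1 Proof of Theorem 4.1

Call $(u,v)$ a *test pair* if $u,v$ are entrywise positive and $Xu,Xv\ge0$. Define
$$\phi_a=(v_a/u_a)^{\gamma/2},\qquad E_a=\tfrac12\big((Xu)_a/u_a+(Xv)_a/v_a\big).$$

**Lemma A.1.** *Let $X\in\mathcal M^p$, let $(\phi,E)$ and $(\phi',E')$ come from test pairs, and let $g$ be column $(i,j)$ of $G_{\mathcal F}$. Then*
$$\sum_{k,l}E_kE'_l\,(\phi_k\phi'_l\,g_{kl})^2\le(\phi_i\phi'_j)^2\,\Sigma_{ii}\Sigma_{jj}.$$

*Proof.* Write $A=\operatorname{diag}(\phi)X\operatorname{diag}(\phi)^{-1}=P+Q$, with $P$ symmetric and $Q$ antisymmetric. Put $\delta_{ab}=\frac12\log\frac{v_au_b}{u_av_b}$, so that $A_{ab}=X_{ab}e^{\gamma\delta_{ab}}$. The Hermitian matrices $P\pm\mathrm iQ$ have the same diagonal as $X$, and
$$|(P\pm\mathrm iQ)_{ab}|=|X_{ab}|\sqrt{\cosh(\sqrt2\,\delta_{ab})}\le|X_{ab}|\cosh\delta_{ab}.$$
The inequality follows by comparing the power series of $\cosh(\sqrt2\delta)$ and $(1+\cosh2\delta)/2$.

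Let $\tilde X_{ab}=X_{ab}\cosh\delta_{ab}$. Since its off-diagonal entries are nonpositive, $z^*(P\pm\mathrm iQ)z\ge|z|^\top\tilde X|z|$ for every complex $z$. For $w_a=\sqrt{u_av_a}$ we have
$$(w_b/w_a)\cosh\delta_{ab}=\tfrac12(u_b/u_a+v_b/v_a).$$
Regarding $E$ as a diagonal matrix, we get $(\tilde X-E)w=0$. Thus $\operatorname{diag}(w)(\tilde X-E)\operatorname{diag}(w)$ is a graph Laplacian, and $P\pm\mathrm iQ\succeq E\succeq0$.

The same holds for the second test pair, so $(P+\mathrm iQ)\otimes(P'-\mathrm iQ')\succeq E\otimes E'$. The real part of the left side is $P\otimes P'+Q\otimes Q'$, which is the symmetric part of $A\otimes A'$. Applying this to $z_{kl}=\phi_k\phi_l'g_{kl}$ gives
$$\sum_{k,l} E_kE_l'z_{kl}^2\le\sum_{k,l}(\phi_k\phi'_l)^2g_{kl}\,[(X\otimes X)g]_{kl}=(\phi_i\phi'_j)^2g_{ij}.$$
The equality holds because $g$ vanishes on $\mathcal F$, while $(X\otimes X)g$ agrees with the unit vector at $(i,j)$ outside $\mathcal F$. Finally, $g_{ij}\le\Sigma_{ii}\Sigma_{jj}$, since $g_{ij}$ is a conditional variance. ∎

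*Proof of Theorem 4.1.* By continuity and scaling, we may assume that $\Sigma$ is entrywise positive with unit diagonal. Use the test pairs $(\Sigma e_i,\Sigma e_k)$ and $(\Sigma e_j,\Sigma e_l)$. Then $E_k,E'_l\ge1/2$, $\phi_i/\phi_k=R_{ik}^\gamma$ and $\phi'_j/\phi'_l=R_{jl}^\gamma$. Keeping only the term $(k,l)$ in Lemma A.1 proves the inequality. Lemma 3.1 and (3) rule out the exponent $0.721$. ∎

### A.2 Proof of Theorem 4.2

With $B=\Theta\otimes\Theta$, the Schur complement formula gives $(H_{\mathcal{SS}})^{-1}=[B-BG_{\mathcal S}B]_{\mathcal{SS}}$. Put $D_{kl}=\sum_{(a,b)\in\mathcal S}|\Theta_{ka}\Theta_{lb}|$. Then $\|D\|_{\max}\le\|\Theta\|_\infty^2$ and $\|D\|_2\le d\|\Theta\|_\infty^2$. Moreover,
$$K_H\le\|\Theta\|_\infty^2\Big(1+\max_{i,j}\sum_{k,l}D_{kl}\,|G_{\mathcal S}((i,j),(k,l))|\Big). \tag{5}$$
The formula for a conditional covariance also gives
$$\|G_{\mathcal S}\|_\infty\le K_\Sigma^2(1+K_I),\qquad K_I\le K_\Sigma^2K_H. \tag{6}$$

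**(a)** Suppose first that $\Sigma$ is entrywise positive. Use the test pairs $(\Sigma e_i,\Sigma\mathbf1)$ and $(\Sigma e_j,\Sigma\mathbf1)$. The entries of $\Sigma\mathbf 1$ and the diagonal entries of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $E_k,E_l'\ge1/(2\kappa)$. Lemma A.1 and the Cauchy–Schwarz inequality give
$$\Big(\sum_{k,l}D_{kl}|g_{kl}|\Big)^2\le C(\kappa)\sum_{k,l}D_{kl}\,\Sigma_{ik}^\gamma\Sigma_{jl}^\gamma .$$
This extends to all $\Theta$ by continuity, with $D$ and the conditioning set held fixed.

By Riesz–Thorin interpolation between $\ell_1\to\ell_\infty$ and $\ell_2\to\ell_2$, the norm of $D$ from $\ell_{\sqrt2}$ to its dual is at most $\kappa^2d^{2-2\gamma}$. The vector $(\Sigma_{ik}^\gamma)_k$ has $\ell_{\sqrt2}$-norm at most $\kappa^\gamma$. Now (5) and (6) prove (a).

**(b)** Take $U$ and $\mathcal F$ from Lemma 3.1, and fix $1<\beta<1/r$. Replace each $j\in U$ by a layer of $n_j=\lceil\beta^{2\bar j}\rceil$ vertices, where $\bar j$ is the point of $[0,N]$ nearest to $j$. Let the columns of $V$ be the indicators of the layers, scaled to unit length, and set
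$$X'=VT_UV^\top+(1+r^2)(I-VV^\top).$$
This is an M-matrix. On layer $i$, the row sums of its inverse equal $\sum_j[T_U^{-1}]_{ij}\sqrt{n_j/n_i}$. Since $\sqrt{n_j/n_i}\le\sqrt2\beta^{|i-j|}$, (3) bounds both $\|X'\|_\infty$ and $\|X'^{-1}\|_\infty$ independently of $N$.

Let $\mathcal F'$ be the union of the products of layers indexed by $\mathcal F$. The map $V\otimes V$ intertwines the two Kronecker squares and the two coordinate projections. Hence $G_{\mathcal F'}(V\otimes V)=(V\otimes V)G_{\mathcal F}$. Layer $0$ is a single vertex, so one column of $G_{\mathcal F'}$ has $n_N^2$ entries of modulus at least $r^{2\mu N}/n_N$.

Form $\Theta$ from $X'\oplus X'$ by placing a tiny negative entry between vertex $a$ of the first copy and vertex $b$ of the second, for each $(a,b)\in\mathcal F'$. As this entry tends to zero, $G_{\mathcal S}$ converges to a block diagonal matrix with $G_{\mathcal F'}$ as one block. We may thus arrange that
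$$\|G_{\mathcal S}\|_\infty\ge\tfrac12\beta^{2N}r^{2\mu N},\qquad d\le p\le CN\beta^{2N}.$$
Since $1-\mu>0.279$, taking $\beta$ close to $1/r$ and using (6) gives the lower bounds. Part (a) then forces $d\to\infty$.

**(c)** By Theorem 4.1, the sum in (5) is at most $2\kappa^2\|D\|_2\max_i\sum_kR_{ik}^{\sqrt2}$. Hölder's inequality gives
$$\sum_kR_{ik}^{\sqrt2}\le p^{1-\gamma}\Big(\sum_kR_{ik}^2\Big)^\gamma\le\kappa^{4\gamma}p^{1-\gamma}.$$
Also $\|\Theta\|_\infty\le\kappa\sqrt d$. The argument applies to every $X\in\mathcal B$, with $2\kappa$ in place of $\kappa$. ∎

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

Here $C_1$ denotes constants depending only on $d,\kappa,\theta$, and we may assume $n\ge4\log p$. Let $W=S-\Sigma$. Bernstein's inequality for weighted sums of centered $\chi^2$ variables gives, for each fixed matrix $A$,
$$\mathbb P\Big(|\langle A,W\rangle|>C_1\|A\|_F\sqrt{\log p/n}\Big)\le2p^{-4}.$$
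Define $\Delta$, supported on $\mathcal S$, by $\Delta_{\mathcal S}=-(H_{\mathcal{SS}})^{-1}W_{\mathcal S}$. The rows of $(H_{\mathcal{SS}})^{-1}$ have Euclidean norm at most $\kappa^2$. With probability at least $1-4/p^2$, therefore, both $\|W\|_{\max}$ and $\|\Delta\|_{\max}$ are at most $C_1\sqrt{\log p/n}$.

Set $X_0=\Theta+\Delta$. Since $\|\Delta\|_2\le d\|\Delta\|_{\max}$, expanding the inverse gives
$$X_0^{-1}=\Sigma-\Sigma\Delta\Sigma+E,\qquad\|E\|_2\le C_1\log p/n .$$
In particular, $[X_0^{-1}]_{\mathcal S}=(S+E)_{\mathcal S}$. Starting from $X_0$, solve the following equation among symmetric matrices supported on $\mathcal S$:
$$[\dot X_t]_{\mathcal S}=\big([X_t^{-1}\otimes X_t^{-1}]_{\mathcal{SS}}\big)^{-1}(E+\lambda)_{\mathcal S}.$$
Inside $\mathcal B$, the speed in the max norm is at most $\bar K_H\|(E+\lambda)_{\mathcal S}\|_{\max}$. For large $C$, the solution therefore exists on $[0,1]$ and satisfies $\|X_t-\Theta\|_{\max}\le C_1\delta_n<\delta_0$.

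Along the solution, $[X_t^{-1}]_{\mathcal S}$ has derivative $-(E+\lambda)_{\mathcal S}$. Hence $[X_1^{-1}]_{\mathcal S}=(S-\lambda)_{\mathcal S}$. Moreover,
$$\|X_1^{-1}-S\|_{\max}\le\|X_1^{-1}-\Sigma\|_2+\|W\|_{\max}\le C_1\delta_n.$$
Thus $X_1$ satisfies (2), which proves the theorem.

In the corollary, the weights equal $0$ on $\mathcal S$ and $1$ elsewhere. Theorem 4.2(c) gives $C\delta_n\le1$, so the theorem applies. ∎

### A.4 Proof of Theorem 4.5

We use model (4).

**Step 1: the gain of one block.** Let $Z$ have covariance $\Gamma^+\otimes\Gamma^+$. Write the inverse of the conditional covariance of $(Z_{**},Z_{NN})$ given $Z_{\mathcal F}$ as
$$\begin{pmatrix}a'&-a\tau\\-a\tau&a\end{pmatrix}. \tag{7}$$
The variable $Z_{**}-\rho^2Z_{00}$ has variance $1-\rho^4$ and is independent of $Z_{U\times U}$. Hence $a\ge1$ and $1\le a'\le(1-\rho^4)^{-1}$. The regression coefficient $\tau$ satisfies
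$$\rho^2\,|\operatorname{Cov}(Z_{00},Z_{NN}\mid Z_{\mathcal F})|\le|\tau|\le\rho^2/(1-\rho^4).$$
It follows that $b(a'-1)\le1$ and $\sqrt b\,|\tau|\le1/99$.

By Lemma 3.1 and (3), the gain $\Lambda=b|\tau|$ is at least $b^{(1-\mu)/2}$ times a positive constant independent of $N$. Put $\Lambda_-=\Lambda/8$ and $\Lambda_+=8\Lambda$. Since $(1-\mu)/2>0.1395$, we can fix $N$ so that
$$\Lambda_-\ge b^{0.1392},\qquad\Lambda_+\le\Lambda_-^{1+\epsilon/2}. \tag{8}$$
From now on, $c$ and $C$ are positive constants that may depend on $N$ but not on $\eta,M,k,n$. Constants $C_M$ may also depend on $\eta$ and $M$.

Call a matrix $J$ indexed by the non-root nodes *admissible* if its diagonal entries lie in $[a/2,3a]$, its parent–child entries lie in $-a\tau\cdot[1/2,2]$, and its other entries vanish. The admissible matrices form a convex set.

**Lemma A.2.** *If $J$ is admissible, then $\|J^{-1}\|_2\le4$ and $\sum_u|[J^{-1}]_{vu}|\le5\Lambda_+^{h(v)}$. Suppose also that $m\ge0$, that $(Jz)_v\ge3m$ at every leaf, and that $|(Jz)_v|\le m\Lambda_-^{h(v)}$ at every other node. Then $|z_v|\ge m\Lambda_-^{h(v)}/a$ for all $v$.*

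*Proof.* Conjugating by the diagonal matrix with entries $(\operatorname{sign}\tau)^{h(v)}$, we may assume $\tau>0$. The adjacency matrix of the tree has norm at most $2\sqrt b$, so the off-diagonal part of $J$ has norm at most $4a/99$. The Neumann series gives $\|J^{-1}\|_2\le4$ and $J^{-1}\ge0$ entrywise.

Let $f^\pm_v=\Lambda_\pm^{h(v)}$. Then
$$(Jf^+)_v\ge af_v^+\big(\tfrac12-16b\tau^2-\tfrac14\big)\ge\tfrac15,$$
which bounds the row sums of $J^{-1}$. Next, $(Jf^-)_v\le3a$ at leaves, and $(Jf^-)_v\le af^-_v(3-4)$ elsewhere. Hence $J(z-mf^-/a)\ge0$, and so $z\ge mf^-/a$. ∎

**Step 2: the model lies in a fixed class.** The matrix $\Theta_0$ is an M-matrix with bounded entries and bounded degree. The variables at a node are a fixed vector times the parent's output, plus independent noise of bounded covariance. The coefficient linking consecutive outputs is $\rho\Gamma_{0N}$, and $\sqrt b\,\rho\Gamma_{0N}\le1/5$ by (3). The operator that copies each node's value to its children has norm $\sqrt b$. Summing a geometric series gives $\|\Sigma_0\|_2\le C$.

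We have $\|A_1\|_2\le C$ and $\|\nu A_2\|_2=\sqrt2M^{-1/4}\le2\eta^2$. Thus $\Theta\in\mathcal C(d,\kappa,\theta)$ with $\kappa\le C$, $\theta=\nu$ and $d\le C+M$. In the spectral norm,
$$\Sigma=\Sigma_0+\eta\Sigma_0A_1\Sigma_0+O(\eta^2).$$
The first two terms are entrywise nonnegative, $\Gamma$ is entrywise positive, and $\mathcal F\ne\emptyset$. The covariance within each port is therefore at least $c\eta$. For a pendant $z$ at leaf $v$, we have $\Sigma_{P_vz}=\nu\Sigma_{P_vP_v}\mathbf1$.

**Step 3: the likelihood equations.** For a non-root node $v$ with parent $\bar v$, let the block $B_v$ consist of $P_{\bar v}$ and both copies of $U$ at $v$. Let $X\succ0$ be supported on $\mathcal S$. Write $Y=X^{-1}$, and write $Y_B$ for a principal submatrix. Each port separates each subtree below it from the rest of the graph, so the Gaussian density factorizes. Padding with zeros, we get
$$X=Y_{P_{\rm root}}^{-1}+\sum_v\big(Y_{B_v}^{-1}-Y_{P_{\bar v}}^{-1}\big)+\sum_{v}\sum_{z\text{ at }v}\big(Y_{P_v\cup z}^{-1}-Y_{P_v}^{-1}\big). \tag{9}$$
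Let $s=Y_{\mathcal S}$, and for non-root $v$ let $y_v$ be the off-diagonal entry of $Y_{P_v}$.

By (9), $Y_{B_v}^{-1}$ is supported on the diagonal, the edges of the block and its two port pairs. On positive definite matrices with this pattern, consider the map that returns the entries of the inverse on the same pattern. It is injective by strict convexity of $-\log\det$, and its derivative is invertible. Hence $Y_{B_v}^{-1}$ is a fixed smooth function of the coordinates of $(y,s)$ in the block, defined on an open set.

Reading the negative of (9) at the non-edge $P_v$ gives
$$\Psi_v(y,s):=\Psi_v^0(y,s)-\sum_{z\text{ at }v}\pi_z(y,s)=0. \tag{10}$$
The function $\Psi^0_v$ collects the block terms and involves no pendant. The sum is present only at leaves, where
$$\pi_z=\frac{q_1q_2}{\sigma^2},\qquad q=Y_{P_v}^{-1}s_z,\qquad\sigma^2=Y_{zz}-s_z^\top q,\qquad s_z=Y_{P_vz}.$$

At $\Sigma_0$, pairs that cross between the two copies decouple from the other pairs in the Hessian. Within a block, the Hessian on the crossing pairs of the pattern is $\Gamma^+\otimes\Gamma^+$ restricted to $\mathcal F\cup\{(*,*),(N,N)\}$. The port corner of its inverse is (7). Consequently, the Jacobian $J_0=\partial_y\Psi^0$ at $\Sigma_0$ has diagonal entries $a$ at leaves and $a+b(a'-1)$ elsewhere. Its parent–child entries are $-a\tau$.

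Let $\mathcal N$ be the box in which all coordinates of $(y,s)$ are within $r_1$ of their values at $\Sigma_0$, and $\|s_z\|_{\max}\le3\nu$ for every pendant. Here $r_1\le0.01$ is a small constant depending only on $N$. On $\mathcal N$, the first three derivatives of each $\Psi_v^0$ and each $\pi_z$ are bounded by $C$. The first derivatives of $\pi_z$ are $O(\nu)$ in $s_z$ and $O(\nu^2)$ in its other arguments. Since $M\nu^2=M^{-1/2}$, for large $M$ we obtain
$$\partial_y\Psi\text{ is admissible and }\|\partial_s\Psi\|_2\le C\quad\text{throughout }\mathcal N. \tag{11}$$
By Step 2, the point $(y^*,s^*)$ given by $\Sigma$ lies in $\mathcal N$, with a margin independent of $k$. It solves (10).

**Step 4: the bias.** Put $W=S-\Sigma$ and $\hat s=S_{\mathcal S}$. With all derivatives taken at $(y^*,s^*)$, define
$$J=\partial_y\Psi,\qquad y^{(1)}=-J^{-1}(\partial_s\Psi)W_{\mathcal S},\qquad\omega=(y^{(1)},W_{\mathcal S}),\qquad Q_v=\tfrac12\nabla^2\Psi_v[\omega,\omega].$$
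By (11) and Lemma A.2, the linear map $W\mapsto\omega$ has norm at most $C$. Thus $\omega=\frac1n\sum_t\omega_t$, where the $\omega_t$ are independent and centered, have covariance at most $CI$, and have coordinates with bounded fourth moments. At non-leaves, $|\mathbb EQ_v|\le C/n$.

At $s_z=0$, the only nonzero second derivatives of $\pi_z$ are those taken twice in $s_z$. Moving to the true value of $s_z$ changes them by $O(\nu)$. So the quadratic term of $\pi_z$ is
$$(\Sigma_{P_v}^{-1}W_{P_vz})_1(\Sigma_{P_v}^{-1}W_{P_vz})_2/\Sigma_{zz},$$
plus a term whose mean is $O(\nu/n)$. We have $n\operatorname{Cov}(W_{P_vz})=\Sigma_{zz}\Sigma_{P_v}+O(\nu^2)$. The mean of the quadratic term is therefore $([\Sigma_{P_v}^{-1}]_{12}+O(\nu))/n$, which is at most $-c\eta/n$. Hence
$$n\,\mathbb EQ_v\ge cM\eta-C\quad\text{at every leaf}.$$

We next remove the fluctuations of $Q$ near the leaves. Put $\chi=p^{\epsilon/100}\le n^{1/100}$, and let $h_0$ be the least integer with $\Lambda_-^{h_0}\ge\chi^3$. By (8), $\Lambda_+^{h_0}\le C\chi^6\le\sqrt n$ for large $k$. Let $w=-J^{-1}(Q-\mathbb EQ)$.

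Fix $v$ with $h(v)\le h_0$, and write $(J^{-1}Q)_v=\omega^\top B\omega$ with $B$ symmetric. Each $Q_u$ involves at most $C_M$ coordinates, and each coordinate occurs in at most $C$ of the $Q_u$. Lemma A.2 therefore gives $\|B\|_F\le C_M$ and $\sum_{ij}|B_{ij}|\le C_M\sqrt n$. Expand $\omega^\top B\omega=n^{-2}\sum_{t,t'}\omega_t^\top B\omega_{t'}$.

- The terms with $t\ne t'$ have total variance at most $Cn^{-2}\|B\|_F^2$.
- The terms with $t=t'$ have total variance at most $Cn^{-3}(\sum|B_{ij}|)^2$.

Hence $\mathbb Ew_v^2\le C_M/n^2$.

For a polynomial of degree at most four in Gaussian variables, the $L^j$ norm is at most a constant depending only on $j$ times the $L^2$ norm (Janson, 1997, Theorem 5.10). Apply this with a large fixed $j$ and take a union bound. For large $k$, with probability at least $1-1/p$,
$$\|\omega\|_{\max}\le\chi/\sqrt n,\qquad|w_v|\le\chi/n\ \text{ whenever }h(v)\le h_0 .$$
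We work on this event, which does not depend on $\mathcal E$ or the weights.

Set $\tilde y_v=y_v^*+y^{(1)}_v+w_v\mathbf 1\{h(v)\le h_0\}$. Then $(\tilde y,\hat s)\in\mathcal N$. For $h(v)<h_0$, Taylor's formula gives
$$\Psi_v(\tilde y,\hat s)=(Jw)_v+Q_v+O(C_M\chi^3n^{-3/2})=\mathbb EQ_v+o(1/n).$$
For $h(v)\ge h_0$, it gives $|\Psi_v(\tilde y,\hat s)|\le C_M\chi^2/n\le\Lambda_-^{h_0}/n$. Altogether,
$$\Psi_v(\tilde y,\hat s)\ge\frac{cM\eta-C}n\ \text{ at leaves},\qquad|\Psi_v(\tilde y,\hat s)|\le\frac{C\Lambda_-^{h(v)}}n\ \text{ elsewhere}. \tag{12}$$

**Step 5: consequences of a correct support.** Suppose that the weights are ordered and $\operatorname{supp}(X^\star)=\mathcal S$. Let $Y=(X^\star)^{-1}$, with port entries $\hat y$. By (2), $Y_{\mathcal S}=\hat s-\lambda_{\mathcal S}$.

Let $\bar\lambda$ be the smallest weight on a pendant edge. Every other true edge is at least twice as strong as a pendant edge, so its weight is at most $\bar\lambda$. Since $Y\ge0$, each pendant edge satisfies $0\le\lambda_{ij}\le S_{ij}\le2\nu$. Thus $Y$ is within $C\eta$ of $\Sigma_0$ on $\mathcal S$.

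Total positivity also controls the port entries. Principal submatrices of $X^\star$ have nonnegative inverses, so conditional covariances are nonnegative:
$$Y_{il}Y_{jj}\ge Y_{ij}Y_{jl}\quad\text{for all }i,j,l.$$
Pick $(i,j)\in\mathcal F$. Iterate this inequality along the chain from $i_v$ to $N_v$, across the port, and along the chain from $N_v'$ to $j_v'$. This yields $C\eta\ge Y_{i_vj'_v}\ge c\hat y_v\ge0$. For small $\eta$, both $(\hat y,\hat s-\lambda_{\mathcal S})$ and $(\hat y,\hat s)$ therefore lie in $\mathcal N$. The first of them solves (10).

We now show that the penalty pushes in the same direction as the bias. Fix a pendant $z$ at $v$, and label its two weights so that $\lambda_1\ge\lambda_2$. Let $(q,\sigma^2)$ be the quantities of Step 3 at $(\hat y,\hat s)$, and let $(\hat q,\hat\sigma^2)$ be those at $(\hat y,\hat s-\lambda_{\mathcal S})$.

The matrix $Y_{P_v}$ is entrywise within $0.01$ of the identity. Hence $q_1,q_2\in[0.9\nu,1.1\nu]$, $q_1-\hat q_1\ge0.9\lambda_1$ and $q_2-\hat q_2\ge-0.1\lambda_1$. Also $\hat q=-X^\star_{P_vz}/X^\star_{zz}>0$. It follows that
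$$q_1q_2-\hat q_1\hat q_2=(q_1-\hat q_1)q_2+\hat q_1(q_2-\hat q_2)\ge0.7\nu\lambda_1 .$$
Furthermore, $\hat\sigma^2-\sigma^2=(\lambda_1,\lambda_2)(q+\hat q)\ge0$ and $\sigma^2\le1.01$. Removing the penalty thus increases $\pi_z$ by at least $\nu\bar\lambda/2$. It changes $\Psi_v^0$ by at most $C\bar\lambda$. Therefore
$$\Psi_v(\hat y,\hat s)\le\big(C-\tfrac12M^{1/4}\big)\bar\lambda\ \text{ at leaves},\qquad|\Psi_v(\hat y,\hat s)|\le C\bar\lambda\ \text{ elsewhere}. \tag{13}$$

By (11) and convexity, $\Psi(\tilde y,\hat s)-\Psi(\hat y,\hat s)=\bar J(\tilde y-\hat y)$ for an admissible matrix $\bar J$. Take $m=C_2(1/n+\bar\lambda)$, where $C_2\ge a$ is large and independent of $M$. For large $M$, (12) and (13) verify the hypotheses of Lemma A.2. At a child of the root, we conclude that
$$\Lambda_-^{k-1}\Big(\frac1n+\bar\lambda\Big)\le|\tilde y_v-\hat y_v|\le2r_1<1. \tag{14}$$

**Step 6: the size of $\bar K_H$.** Let $X\in\mathcal B$. Since $\delta_0\le\nu/2$, we have $\|X^{-1}-\Sigma_0\|_2\le C\eta$. Let $Z$ have covariance $H=X^{-1}\otimes X^{-1}$. Let $\mathcal P$ be the set of off-diagonal ordered pairs in non-root ports, and let $\Omega$ be the precision matrix of $Z_{\mathcal S\cup\mathcal P}$.

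Order the blocks from the root down. If $A$ is the regression matrix of $B_v$ on $P_{\bar v}$, then
$$Z_{B_v\times B_v}-AZ_{P_{\bar v}\times P_{\bar v}}A^\top$$
is uncorrelated with $Z$ on pairs of earlier variables. The same holds for pendants. So $\Omega$ is a sum of local terms as in (9), and $\|\Omega\|_\infty\le C_M$.

Each block term is within $C\eta$ of its value at $\Sigma_0$. Each pendant has regression coefficients $O(\nu)$, and so contributes $O(\nu^2)$ to $\Omega_{\mathcal{PP}}$. Hence $\Omega_{\mathcal{PP}}$ couples only equal or adjacent nodes, and is entrywise within $C\eta$ of $J_0\oplus J_0$.

After conjugation by $\operatorname{diag}(\Lambda_+^{h(v)})$, the off-diagonal absolute row sums of $J_0$ are at most $a(8b\tau^2+1/8)\le a/4$. For small $\eta$, the conjugated $\Omega_{\mathcal{PP}}$ is thus diagonally dominant with margin $a/2$. This gives $\|\Omega_{\mathcal{PP}}^{-1}\|_\infty\le2\Lambda_+^k$. Finally,
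$$(H_{\mathcal{SS}})^{-1}=\Omega_{\mathcal{SS}}-\Omega_{\mathcal{SP}}\Omega_{\mathcal{PP}}^{-1}\Omega_{\mathcal{PS}},$$
so $\bar K_H\le C_M\Lambda_+^k$.

Since $p\le C_Mb^k$, (8) gives $\Lambda_-^{k-1}\ge\max\{p^{0.139},\bar K_H^{1-\epsilon}\}$ for large $k$. As $\bar\lambda\ge\|\lambda_{\mathcal S_{\rm off}}\|_{\min}$, the theorem follows from (14). ∎

### A.5 Proof of Lemma 3.1

**A slowly decaying solution.** Put $L=9/2$. For a large integer $\ell$, set $r=e^{-L/\ell}$ and $t=\ell\tanh(L/\ell)$. Define $\xi>0$ by
$$\cosh\xi=\frac{\sinh L\cosh L-t}{t\cosh L-\sinh L}. \tag{15}$$
As $\ell\to\infty$ we have $t\to L$. The right side then tends to $12.828\ldots$, and $\xi/L$ tends to $0.7207\ldots$. Fix $\ell$ with $\mu_0:=\xi/L<0.721$, and put $\zeta=-e^{-\xi}$.

Convolving $r^{|u|}$ with itself shows that
$$f(u)=(1+|u|t/\ell)\,r^{|u|}$$
is a positive multiple of $[T^{-2}]_{0u}$. Define $y(u)=\sum_{j\in\mathbb Z}\zeta^jf(u-j\ell)$, which converges because $\xi<L$. Then $y(u+\ell)=\zeta y(u)$, and $T^2y$ is nonzero exactly on $\ell\mathbb Z$. With
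$$P(L)=\sum_j\zeta^je^{-L|j|}=\frac{\sinh L}{\cosh L+\cosh\xi},$$
we have $y(0)=P(L)-tP'(L)$, where the derivative is taken with $\xi$ fixed. This is zero by (15). So $y$ vanishes on $\ell\mathbb Z$, while $y(u_0)\ne0$ for some $0<u_0<\ell$.

**A large conditional covariance.** Call $i+j$ the *level* of $(i,j)\in\mathbb Z^2$. Let $I$ be the set of points whose level is not in $\ell\mathbb Z$. Put $B=[T\otimes T]_{II}$ and $G=B^{-1}$. The spectrum of $B$ lies in $[(1-r)^4,(1+r)^4]$. Its Neumann series therefore gives
$$|G(x,x')|\le Cq^{\|x-x'\|_{\max}}$$
for some $q<1$. In particular, $G$ also inverts $B$ on bounded functions.

On functions of the level, $T\otimes T$ acts as $T^2$. Let $\tilde y(i,j)=y(i+j)\mathbf 1\{i+j>0\}$. This function is bounded, and $B\tilde y$ is bounded and supported on the levels $\pm1$.

Take $x$ on level $2m\ell+u_0$, with $m$ large. The identity $\tilde y=GB\tilde y$ shows that the sum of $|G(x,x')|$ over $x'$ on the levels $\pm1$ is at least $c|\zeta|^{2m}$. For a large constant $C_1$, the points farther than $C_1m$ from $x$ contribute less than half of this. Only $O(m)$ points remain, so one of them satisfies
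$$|G(x,x')|\ge c\,r^{2\mu_0m\ell}/m .$$

**Aligning the two points.** The reflection $\sigma(i,j)=(m\ell-j,\ m\ell-i)$ preserves $I$ and $B$. It exchanges the two sides of level $m\ell$, and $x$ and $x'$ lie on opposite sides. The only entries of $B$ between the two sides join a point on level $m\ell+1$ to its mirror image, and they equal $r^2$.

Identifying the two sides through $\sigma$, we get $B=\begin{pmatrix}A&D\\D&A\end{pmatrix}$ with $D\succeq0$. The off-diagonal block of $G$ is
$$\tfrac12\big[(A+D)^{-1}-(A-D)^{-1}\big]\preceq0 .$$
The Cauchy–Schwarz inequality gives $G(x,x')^2\le|G(x,\sigma x)|\,|G(x',\sigma x')|$. Each of these two mirror pairs differs by a vector $(N,N)$ with $|N-m\ell|\le\ell$. For one of them, therefore, $|G|\ge c\,r^{2\mu_0N}/N$.

Translate that pair to $(0,0),(N,N)$, moving $I$ with it, and let $\mathcal F=U^2\setminus I$. For this entry, the Neumann series of $G$ and $G_{\mathcal F}$ agree up to order $c_0N$. The two entries thus differ by at most $Cq^{c_0N}$, which is negligible when $c_0$ is large. The lemma follows for any $\mu\in(\mu_0,0.721)$. ∎
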